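\documentclass[11pt]{article}
\usepackage{times,amsmath,amsthm,amssymb,algorithm}
\usepackage[a4paper,hmargin=1in,vmargin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{rem}{Remark}
\newcommand{\eqdf}{\triangleq}
\newcommand{\alg}{\textsc{alg}}
\newcommand{\load}{\mathit{load}}
\newcommand{\routealg}{\textsc{Route}}
\newcommand{\unroutealg}{\textsc{UnRoute}}
\newcommand{\reroutealg}{\textsc{MakeFeasible}}

\begin{document}

\title{A Short Analysis with a Hereditary Invariant: online routing of virtual circuits with unknown durations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the rerouting theorem of Awerbuch, Azar, Plotkin and Waarts, in the form proved by Even and Medina. Suppose that a graph has $m$ edges, each of capacity at least one, and that the unit-demand requests alive at each time can be routed fractionally within the capacities. Then the online algorithm keeps every load at most $4\log_2(2m)$ and reroutes each request fewer than $\log_2(2m)$ times. We assert one potential inequality for every subset of the routed requests, so that a departure leaves nothing to verify.
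\end{abstract}

\section{Introduction}
A standard way to route virtual circuits online is to give each edge a weight exponential in its load and to send each request along a lightest path~\cite{AAFPW}. When requests are permanent, the analysis charges each increase of a potential to the request that caused it. Departures upset this accounting, because a request may remove less potential when it leaves than it added when it arrived.

Awerbuch et al.~\cite{AAPW} showed that logarithmic load is still attainable if each request may be rerouted a logarithmic number of times. We know of two proofs. The original one orders the alive requests by the time they were last routed and gives each request a \emph{height} on each edge of its path. It then sums a stability condition over the requests, exchanges the order of summation, and telescopes the heights edge by edge.\footnote{This account of~\cite{AAPW} is from memory. Our formulation of the algorithm and the theorem follows the arXiv version of~\cite{EM}, to which all numbered references point.} The second, by Even and Medina~\cite{EM}, is primal-dual and allows the optimum to split requests. It accounts for departed requests by matching arrivals to departures on each edge, and then shows that an overloaded edge would violate weak duality.

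We reprove the theorem of~\cite{EM}, for the same algorithm and under the same assumptions: unit demands, capacities at least one, and an input that fits fractionally within the capacities. The idea is to make the induction hypothesis \emph{hereditary}. We claim that \emph{every subset} of the routed requests has been charged enough to pay for the potential it would create on its own. A departure only shortens the list of subsets, and an arrival is checked in one line. The proof therefore needs no heights, no ordering of the requests, and no record of departed requests.

The other ingredients are not new. The potential and its comparison with an optimal routing come from~\cite{AAFPW,AAPW}, and the halving argument that counts reroutes from~\cite{AAPW,EM}. The induction over subsets is the classical argument that marginal contributions lie in the core of a convex game~\cite{Shapley}. Our observation is that these inequalities survive deletions, and so can replace the part of each earlier proof that deals with the history of the execution.

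\section{Problem Definition}
\subsection{Online Routing of Virtual Circuits with Unknown Durations}
The network is a simple graph $G=(V,E)$, directed or not, with $m\le |V|^2$ edges and capacities $c_e\ge1$. Request $k$ asks for one unit of bandwidth between two distinct vertices $s_k$ and $d_k$. We write $\Gamma_k$ for the set of simple paths from $s_k$ to $d_k$.

The input is revealed one \emph{event} at a time, and each event is the arrival or the departure of a request. Between its arrival and its departure a request is \emph{alive}. An online algorithm must give request $k$ a path $p_k\in\Gamma_k$ when it arrives, without knowing when it will depart. If $n_e$ of the current paths use edge $e$, then $\load(e)\eqdf n_e/c_e$.

\subsection{Rerouting}
To \emph{reroute} a request is to replace its path. The online algorithm should do so rarely, whereas its benchmark may split requests and reroute them at will. Accordingly, the input is \emph{feasible} if, after every event, there are numbers $f_k(p)\ge0$, for alive $k$ and $p\in\Gamma_k$, such that
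\begin{equation}\label{eq:flow}
\sum_{p\in\Gamma_k}f_k(p)=1\quad\text{for every alive $k$},
\qquad
\sum_k\ \sum_{p\in\Gamma_k:\,e\in p}f_k(p)\le c_e\quad\text{for every $e$}.
\end{equation}

\section{The Online Algorithm \alg}
The algorithm keeps a variable $x_e$ for each edge. Put
\[
\lambda_e\eqdf1+\frac1{4c_e},\qquad w(p)\eqdf\sum_{e\in p}\frac{x_e}{c_e},
\]
and call $w(p)$ the \emph{weight} of the path $p$. Each routed request has a \emph{price} $\pi_k$, which is the weight its path had when it was chosen. Request $k$ is \emph{stable} if $\pi_k\le2w(p)$ for all $p\in\Gamma_k$.

\begin{algorithm}[ht]
\caption{The online routing algorithm \alg.}\label{alg:alg}
\begin{description}
\item[\normalfont\textsc{Main}:] Start with $x_e=\frac1{4m}$ for all $e$. When request $k$ arrives, call \routealg$(k)$. When it departs, call \unroutealg$(k)$ and then \reroutealg.
\item[\normalfont\routealg$(k)$:] Choose $p_k\in\Gamma_k$ of minimum weight and set $\pi_k\leftarrow w(p_k)$. Then multiply $x_e$ by $\lambda_e$ for all $e\in p_k$.
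\item[\normalfont\unroutealg$(k)$:] Divide $x_e$ by $\lambda_e$ for all $e\in p_k$. Discard $p_k$ and $\pi_k$.
\item[\normalfont\reroutealg:] While some alive request $j$ is not stable, reroute it by calling \unroutealg$(j)$ and then \routealg$(j)$.
\end{description}
\end{algorithm}

This is Algorithm~1 of~\cite{EM}, which stores $z_k=1-\pi_k/2$ and writes stability as $z_k+w(p)\ge1$. We read \reroutealg\ as a loop, as Lemma~2 of~\cite{EM} requires. The listing there can also be read as a single scan of the requests, and Appendix~\ref{app:scan} proves the same bounds for that reading.

Two facts can be read off the listing.
\begin{enumerate}
\item[(F1)] \emph{A reroute lowers the price to less than half its value.} Indeed, some $p\in\Gamma_j$ has $w(p)<\pi_j/2$, \unroutealg\ does not raise $w(p)$, and \routealg\ chooses a path no heavier than $p$.
\item[(F2)] \emph{Once an event has been processed, all alive requests are stable.} For a departure this is the exit condition of the loop. An arrival is priced at the minimum weight and then only raises weights, so the new request is stable and the others remain so.
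\end{enumerate}

\section{Analysis of \alg}
A \emph{moment} is any point of the execution outside a call to \routealg\ or \unroutealg. This includes the intermediate states of \reroutealg.

\begin{theorem}[{\cite{AAPW}; \cite[Theorem 1]{EM}}]\label{thm:main}
For unit demands, capacities $c_e\ge1$ and a feasible input, \alg\ has the following properties.
\begin{enumerate}
\item At every moment, every edge has load at most $4\log_2(2m)=O(\log|V|)$.
\item Each request is rerouted fewer than $\log_2(2m)=O(\log|V|)$ times. In particular, \reroutealg\ terminates.
\end{enumerate}
\end{theorem}

Part~1 says that \alg\ is $O(\log|V|)$-competitive in the sense proved in~\cite{EM}, namely against a benchmark of load one (see Remark~\ref{rem:scale}). Section~\ref{sec:feas} draws the one consequence of feasibility that we need, Section~\ref{sec:bound} bounds the variables $x_e$, and Section~\ref{sec:main} deduces the theorem.

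\subsection{Using Feasibility}\label{sec:feas}
\begin{lemma}\label{lem:avg}
After any event of a feasible input, every $y\in\mathbb R_{\ge0}^E$ satisfies
\[
\sum_{k\text{ alive}}\ \min_{p\in\Gamma_k}\sum_{e\in p}\frac{y_e}{c_e}\ \le\ \sum_{e\in E}y_e .
\]
\end{lemma}
\begin{proof}
A minimum is at most an average, so the left side is at most $\sum_k\sum_pf_k(p)\sum_{e\in p}y_e/c_e$. By~\eqref{eq:flow}, each $y_e$ has coefficient at most $1$ in this sum.
\end{proof}

\subsection{Bounding the Edge Variables}\label{sec:bound}
Both parts of the theorem follow from the next lemma.

\begin{lemma}\label{lem:x}
If the input is feasible, then $\frac1{4m}\le x_e\le\frac12$ for every edge $e$ at every moment.
\end{lemma}

\paragraph{Notation.}
Let $A$ be the set of requests that currently hold a path. For $S\subseteq A$ define
\[
x_e(S)\eqdf\frac1{4m}\,\lambda_e^{|\{k\in S\,:\,e\in p_k\}|},\qquad
X(S)\eqdf\sum_{e\in E}x_e(S),\qquad
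\pi(S)\eqdf\sum_{k\in S}\pi_k .
\]
The update rules maintain $x_e=x_e(A)$, and hence $\frac1{4m}\le x_e(S)\le x_e$.

\begin{lemma}[Hereditary invariant]\label{lem:inv}
At every moment, $4X(S)\le1+\pi(S)$ for every $S\subseteq A$.
\end{lemma}
\begin{proof}
We use induction on the execution, starting from $4X(\emptyset)=1$. The inequality for $S$ involves only the paths and prices of the members of $S$. Thus \unroutealg\ drops some inequalities and leaves the rest unchanged. A call to \routealg$(k)$ also leaves the old inequalities unchanged, and adds one for $S\cup\{k\}$ for each old set $S$. The new inequality follows from that for $S$ because, with $x_e$ taken just before the call,
\[
4X(S\cup\{k\})-4X(S)=\sum_{e\in p_k}\frac{x_e(S)}{c_e}\le\sum_{e\in p_k}\frac{x_e}{c_e}=\pi_k.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:x}]
Just after an arrival, (F2), Lemma~\ref{lem:avg} and Lemma~\ref{lem:inv} give, in this order,
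\begin{equation}\label{eq:chain}
\pi(A)\ \le\ 2\sum_{k\in A}\min_{p\in\Gamma_k}w(p)\ \le\ 2X(A)\ \le\ \frac{1+\pi(A)}2 ,
\end{equation}
so $\pi(A)\le1$. Until the next arrival, prices are only discarded or, by (F1), replaced by smaller ones. Hence $\pi(A)\le1$ at every moment, and Lemma~\ref{lem:inv} gives $\frac1{4m}\le x_e\le X(A)\le\frac12$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:main}
\begin{proof}
Bernoulli's inequality gives $\lambda_e^{4c_e}\ge2$. By Lemma~\ref{lem:x},
\[
2^{\load(e)/4}\ \le\ \lambda_e^{c_e\cdot\load(e)}\ =\ 4m\,x_e\ \le\ 2m,
\]
which is Part~1.

For Part~2, suppose that a request arrives with price $\pi'$, and that its $q$th reroute, $q\ge1$, gives it a path $p$ at price $\pi''$. Since $p$ was a candidate on arrival, its weight then was at least $\pi'$. By Lemma~\ref{lem:x}, the weights of $p$ at any two moments differ by a factor of at most $2m$. Together with (F1), this gives $\pi'/(2m)\le\pi''<2^{-q}\pi'$, and so $2^q<2m$.
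\end{proof}

\begin{rem}\label{rem:scale}
\normalfont
Part~1 bounds the ratio to the optimal load by $O(\log|V|)$ when the capacities are normalized so that the optimum is between a positive constant and~$1$. No analysis of \alg\ can dispense with a normalization. Join $s$ to $d$ by one edge and by $h-1$ disjoint two-edge paths, give every edge capacity $h$, and present $h$ requests from $s$ to $d$. Since $(1+\frac1{4h})^h<2$, \alg\ sends all of them along the direct edge. Its load is $1$, while the optimum is $1/h=1/(|V|-1)$.
\end{rem}

\section{Discussion}
Compared with~\cite{EM}, Lemma~\ref{lem:inv} removes the matching of interval endpoints (Proposition~1 there), the averaging over departed requests (Lemma~5), and the argument by contradiction over a time window (the proof of Lemma~1). The conclusion is also slightly stronger: $12m$ becomes $2m$ in both bounds, and the load bound holds while rerouting is in progress. The primal-dual interpretation is preserved. The covering objective of~\cite{EM} equals $|A|-\pi(A)/2+X(A)$ and the packing objective equals $|A|$, so the inequality $\pi(A)\le2X(A)$ in~\eqref{eq:chain} is weak duality.

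Compared with~\cite{AAPW}, which also treats general demands, the gain is smaller and lies in one step. Both proofs bound a total price from above and from below by the potential. For the lower bound, a one-line induction step takes the place of the ordering, the heights and the edge-by-edge summation. Unrolling our induction would produce a telescoping sum like theirs, but quantifying over subsets makes it unnecessary to construct that sum.

\appendix
\section{A Single Scan Suffices}\label{app:scan}
This appendix is not used in the proof above. It covers the other reading of the listing in~\cite{EM}. Under that reading we cannot appeal to (F2), since a reroute may destabilize a request that has already been scanned.

\begin{proposition}
Theorem~\ref{thm:main} remains true if each call to \reroutealg\ tests every alive request just once, in any order, and reroutes it if it is unstable when tested.
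\end{proposition}
\begin{proof}
We used (F2) only to show that $\pi(A)\le1$ just after an arrival. Fix an arrival, and assume by induction that $\pi(A)\le1$ at all earlier moments. Let $\tau$ be the start of the latest scan, or of the execution if there has been no scan. By Lemma~\ref{lem:inv}, $\sum_ex_e\le\frac12$ at $\tau$.

Let $B$ be the set of requests for which \routealg\ has been called since $\tau$. Each of them has been routed exactly once since $\tau$ and is still alive. Let $y_e$ be the largest value of $x_e$ from $\tau$ until just after the arrival. Only \routealg\ raises edge variables, and \routealg$(k)$ raises their sum by $\pi_k/4$. Therefore $\sum_ey_e\le\frac12+\frac14\pi(B)$.

For $k\in B$, every path in $\Gamma_k$ weighed at least $\pi_k$ when $k$ was routed. For $k\in A\setminus B$, every path in $\Gamma_k$ weighed at least $\pi_k/2$ when $k$ passed its test. At all these moments $x\le y$, so Lemma~\ref{lem:avg} gives
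\[
\pi(B)+\tfrac12\pi(A\setminus B)\ \le\ \sum_ey_e\ \le\ \tfrac12+\tfrac14\pi(B).
\]
Hence $\pi(A)\le1-\frac12\pi(B)\le1$.
\end{proof}

\end{document}
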